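# Sharp Trade-offs between Skewness, Correlation and Width in Input-Convex Neural Networks on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The initialisation of Hoedt and Klambauer for Input-Convex Neural Networks (ICNNs) models pre-activations as Gaussians with a common correlation $\rho_*$. We determine how close any choice of weights can come to this model, as measured by skewness, when the input is a $d$-dimensional Gaussian and statistics are taken over the input. In layers much wider than $d$, the least possible mean skewness is asymptotic to $\sqrt{\Psi(\rho_*)/(2d)}$, for an explicit function $\Psi$ that changes form at $\rho_*=1/4$. If mean skewness and mean correlation are at most $\gamma_0,\rho_0\le1$, the largest possible number of principal components needed for half of a layer's variance is $d^{\Theta(1+\gamma_0\sqrt{\rho_0d})}$. Exactly uncorrelated layers exist up to width $2d$ and no further. These limits hold at every depth, with or without skip-connections, and two-layer ReLU networks attain them. The main tool is a new inequality for the third cumulant of a convex function of a Gaussian vector. It also shows that the Euclidean norm is asymptotically the least skewed even convex function.

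## 1 Introduction

**Input-convex networks.** Every neuron of an ICNN is a convex function of the input (Amos et al., 2017). This is enforced through non-negative weights, which rule out the usual centred initialisations. Hoedt and Klambauer (2023) therefore extended signal propagation theory to non-centred weights. Their initialisation aims for pre-activations with zero mean, unit variance and pairwise correlation $\rho_*$.

**Two compromises.** That derivation gives up two properties of regular networks. First, independent non-negative weights force $\rho_*>0$. The value $\rho_*=1/2$ is used, although an ablation suggests that smaller values help. Second, the pre-activations are treated as Gaussian, although their histograms are not. Hoedt and Klambauer suggest a central limit theorem for dependent variables as a way forward. It is natural to ask whether better weights could remove both compromises.

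**Convexity as the obstacle.** We show that, on Gaussian inputs, they cannot be removed together. Suppose a layer has mean skewness $\gamma$ and mean correlation $\rho$, and a fraction $\nu$ of its variance is non-linear in the input. Then
$$2d\,\rho\,\gamma^2\ \ge\ \nu^4 .$$
The proof uses only convexity of the neurons, so it covers any initialisation and also trained networks. Matching constructions show that the inequality is sharp. The unavoidable skewness is small in high dimension, so structured weights can come close to the Gaussian model.

**Contributions.** For Gaussian inputs, with statistics taken over the input:

- We prove a sharp lower bound on the skewness of a convex function (Section 2).
- We find the least skewness compatible with the correlation fixed point in layers of width $N\gg d$, including the constant (Section 3.2).
- We determine the largest effective width of a layer, up to a constant in the exponent, and the exact largest width of an uncorrelated layer (Section 3.3).
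- We attain these limits with two-layer ReLU ICNNs without skip-connections (Section 5).

## 2 Skewness of Convex Pre-Activations

This section concerns a single neuron. Throughout, $x\sim\mathcal N(0,I_d)$ and $Z\sim\mathcal N(0,1)$. Other Gaussian inputs reduce to this case, because affine changes of variable preserve convexity. Inner products and norms of functions are those of $L^2$ under the law of $x$, unless stated otherwise.

### 2.1 Background: The Hermite Spectrum

A function $f\in L^2$ has an orthogonal expansion $f=\sum_{j\ge0}f_j$, where $f_j$ is a combination of Hermite polynomials of degree $j$. Write $w_j(f)=\|f_j\|^2$. Then $\sum_{j>k}w_j(f)$ is the variance that no polynomial of degree $k$ explains. We also use
$$\kappa_3(f)=\mathbb E\big[(f-\mathbb Ef)^3\big],\qquad \tau(f)=\mathbb E\big[f(x)(|x|^2-d)\big].$$
The skewness of $f$ is $\kappa_3(f)/\operatorname{Var}(f)^{3/2}$. The quantity $\tau(f)$ is the covariance of $f$ with the squared input norm.

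### 2.2 A Sharp Skewness Inequality

Convex functions of Gaussians are known to have non-negative skewness (see Section 4). Our first result says how large it must be.

**Theorem 1.** *Let $f:\mathbb R^d\to\mathbb R$ be convex with $\mathbb E|f|^3<\infty$, and write $w_j=w_j(f)$. Then $\kappa_3(f)\ge0$, $\tau(f)\ge0$ and*
$$\kappa_3(f)\,\tau(f)\ \ge\ 3\sum_{j,l\ge2}\frac{(j-1)(l-1)}{j+l-1}\,w_jw_l .\tag{1}$$
*In particular, for every integer $k\ge1$,*
$$\kappa_3(f)\,\tau(f)\ \ge\ k\Big(\sum_{j>k}w_j\Big)^2.\tag{2}$$
*For $k=1$ and $f(x)=|x|$, the ratio of the two sides of (2) tends to one as $d\to\infty$.*

The proof, in Appendix A, writes both $\kappa_3$ and $\tau$ as expected quadratic forms in the Hessian of $f$ and applies the Cauchy–Schwarz inequality.

An even function has $w_1=0$, and every function has $\tau(f)\le\sqrt{2d\operatorname{Var}f}$. Hence **every non-constant even convex function in $L^3$ has skewness at least $1/\sqrt{2d}$**. The Euclidean norm has skewness $(1+o(1))/\sqrt{2d}$.

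## 3 Limits for ICNN Layers

By Theorem 1, a non-linear neuron with little skewness must be correlated with $|x|^2$. All neurons share this variable, so they become correlated with each other.

### 3.1 Background: Convex Layers

A *convex layer* consists of convex functions $s_1,\dots,s_N:\mathbb R^d\to\mathbb R$ with zero mean, unit variance and finite third absolute moments. After standardisation, the non-constant pre-activations in any layer of any ICNN with Lipschitz activations form a convex layer. A *two-layer ICNN* is the special case
$$s=W_2\operatorname{ReLU}(W_1x+b_1)+b_2,\qquad W_2\ge0 .$$
Standardisation preserves this form.

Let $R_{ij}=\mathbb E[s_is_j]$. The mean skewness, mean correlation and fraction of variance above degree $k$ are
$$\gamma=\frac1N\sum_i\mathbb E[s_i^3],\qquad \rho=\frac1{N^2}\sum_{i,j}R_{ij},\qquad \nu_k=\frac1N\sum_i\sum_{j>k}w_j(s_i).$$
The *effective width* $D$ is the least number of eigenvalues of $R$ that sum to at least $N/2$.

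These statistics describe one network with fixed parameters. The fixed-point equations of Hoedt and Klambauer also average over the parameters. Such averages alone admit no comparable limit: zero weights and independent Gaussian biases give uncorrelated Gaussian pre-activations that ignore the input. Our bounds apply to each draw of an initialisation separately.

### 3.2 Skewness at the Correlation Fixed Point

**Theorem 2.** *Every convex layer satisfies, for every integer $k\ge1$,*
$$\gamma\sqrt{2d\rho}\ \ge\ k\,\nu_k^2 .\tag{3}$$

The case $k=1$ is the inequality from the introduction. For $N\le d$, affine features can have any correlation matrix and no skewness. Wider layers need non-linear features to reach the fixed-point matrix
$$R_*=(1-\rho_*)I+\rho_*\mathbf 1\mathbf 1^{\mathsf T}.$$
We say that a sequence of layers, indexed by $d\to\infty$, *realises the fixed point* if $\|R-R_*\|_1=o(N)$. Here $\|\cdot\|_1$ is the trace norm, so the error is a vanishing fraction of the total variance.

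**Theorem 3.** *Fix $\rho_*\in(0,1)$ and let*
$$\Psi(\rho_*)=\begin{cases}1/\rho_*,&\rho_*\le\frac14,\\[2pt] \frac{256}{27}(1-\rho_*)^3,&\rho_*\ge\frac14.\end{cases}$$

*(a) If convex layers with $N/d\to\infty$ realise the fixed point, then $\liminf 2d\gamma^2\ge\Psi(\rho_*)$.*

*(b) For any widths with $N/d\to\infty$ and $N/d^2\to0$, there are two-layer ICNNs of size polynomial in $d$ that realise the fixed point and have $2d\gamma^2\to\Psi(\rho_*)$.*

At $\rho_*=1/2$, the least skewness is therefore asymptotic to $4/\sqrt{27d}$. The two branches correspond to different optimal layers. Below $1/4$, all of the correlation comes from the input norm. Above $1/4$, part of it comes from a shared linear feature.

Skewness also bounds the distance to a Gaussian. Expanding $(Z+e)^3$ and applying Hölder's inequality shows that a standardised variable with skewness $\gamma$ has 3-Wasserstein distance at least $\min(1,\gamma/9)$ from $Z$.

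### 3.3 Effective Width

Regular networks can have arbitrarily many nearly independent, nearly Gaussian features, even for $d=1$. Measurable functions with this property exist, and ReLU networks are dense in $L^3$. For convex layers, a single parameter controls the possible width.

**Theorem 4.** *Let $d\ge4$ and $\gamma_0,\rho_0\in(0,1]$, and put $\lambda=\gamma_0\sqrt{\rho_0d}$.*

*(a) Every convex layer with $\gamma\le\gamma_0$ and $\rho\le\rho_0$ has $D<(d+1)^{\lceil6\lambda\rceil}$.*

*(b) Some two-layer ICNN has $\gamma\le\gamma_0$, $\rho\le\rho_0$ and $D\ge d^{\,c(1+\lambda)}$, where $c>0$ is an absolute constant.*

If $\lambda\le1/6$, the effective width cannot exceed the input dimension, however many neurons the layer has. For exact decorrelation there is an exact answer, which needs no bound on the skewness.

**Theorem 5.** *A convex layer with $R=I$ exists if and only if $N\le2d$. In that case it can be chosen as a two-layer ICNN.*

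Thus convexity itself forbids uncorrelated features only beyond width $2d$. The bounds of this section are derived in Appendix B.

## 4 Related Work

*Input-convex neural networks.* ICNNs were introduced by Amos et al. (2017). Hoedt and Klambauer (2023) analyse independent, identically distributed weights under a Gaussian approximation. Our results use neither assumption on the hidden layers, but do assume Gaussian inputs.

*Convex functions of Gaussians.* Kwapień (1994) showed that the mean of such a function is at least its median. Paouris and Valettas (2018) bounded its lower tail in terms of the variance. The closest result to Theorem 1 is due to Chen (2023), who proved that $\beta\mapsto\beta^{-1}\log\mathbb Ee^{\beta f}$ is convex when exponential moments exist (see also Fernández-Unzueta et al., 2025). This gives $\kappa_3\ge0$. Our identity (4) is the second-order term of the Boué–Dupuis (1998) representation that Chen uses. To our knowledge, the quantitative bound (1) and its sharpness are new. Theorem 5 builds on the inequality $\operatorname{Cov}(f,g)\ge\mathbb E\nabla f\cdot\mathbb E\nabla g$ for convex $f,g$, due to Hu (1997).

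*Convex sets in Gaussian space.* The idea that convexity forces correlation with the input norm appears in De and Servedio (2019). Our $\tau$ is the analogue for functions of the total convex influence of De et al. (2021). Klivans et al. (2008) showed that indicators of convex sets are concentrated on Hermite degrees $O(\sqrt d)$. For convex layers, Theorem 2 replaces this scale by $\gamma\sqrt{\rho d}$. The construction in Section 5.2 adapts the random polytopes of Nazarov (2003).

## 5 Constructions

We now describe the networks that attain the limits. Appendix C verifies the first two.

### 5.1 Least Skewed Layers

Put
$$r_*=\min\Big(\rho_*,\frac{1-\rho_*}3\Big),\qquad \nu_*=1-\rho_*+r_*,$$
so that $\Psi(\rho_*)=\nu_*^4/r_*$. Split $x=(y,x_d)$ with $y\in\mathbb R^{d-1}$. Let $g(y)$ be the standardised Euclidean norm of the first $m=\lfloor(d-1)r_*/\nu_*\rfloor$ coordinates of $y$. For independent uniformly random orthogonal matrices $Q_i$, take
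$$s_i=\sqrt{1-\nu_*}\,x_d+\sqrt{\nu_*}\,g(Q_iy).$$
Each neuron measures the length of the input in its own random subspace. A network approximates this length by averaging ReLU units whose weight vectors lie in that subspace.

### 5.2 Effectively Wide Layers

Split the input into about $1/\gamma_0^2$ blocks, up to a constant factor. On each block, use first-layer units in random directions, with a threshold so high that only a constant number fire on average. Let $f$ be the standardised sum of all these units, and let the layer consist of random rotations of $f$. Summing over blocks reduces the skewness, and the high threshold moves the variance to high Hermite degrees.

### 5.3 Uncorrelated Layers

Let $\beta=\sqrt{1-2/\pi}$. The $2d$ features
$$|x_i|\pm\beta x_i=(1\pm\beta)\operatorname{ReLU}(x_i)+(1\mp\beta)\operatorname{ReLU}(-x_i)$$
have non-negative weights. Features from different coordinates are independent. The two from one coordinate have covariance $\operatorname{Var}|Z|-\beta^2=0$. This proves the existence part of Theorem 5.

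## 6 Conclusion and Discussion

On Gaussian inputs, non-linear convex features cannot have arbitrarily small skewness and correlation at once. We found the optimal constant at the fixed point of Hoedt and Klambauer, and the optimal exponent for the effective width up to a constant factor.

Some assumption on the inputs is necessary, since convex functions can interpolate arbitrary values on a finite set in convex position. Our constructions concern the statistics of one layer, and we make no claim about their effect on training. The constant in Theorem 4(b) is very small and has not been optimised. It remains open whether the Euclidean norm exactly minimises skewness among even convex functions in each dimension.

## A Deriving the Skewness Inequality

This section proves Theorem 1.

### A.1 Reduction to Smooth Functions

Call a function *regular* if it is smooth and each derivative of order at least one is bounded. A convex $f\in L^3$ is the increasing limit of maxima of finitely many affine functions. The convergence holds in $L^3$ by domination. Each such maximum is a uniform limit of log-sum-exp functions, which are convex and regular.

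The quantities $\kappa_3$, $\tau$ and $w_j$ are continuous on $L^3$. By Fatou's lemma for the double sum, it suffices to prove (1) and the two sign statements for regular convex $f$ with $\mathbb Ef=0$.

### A.2 The Third Cumulant as a Quadratic Form

Let $(B_t)_{0\le t\le1}$ be a Brownian motion in $\mathbb R^d$ with filtration $\mathcal F_t$, and let $u(t,y)=\mathbb Ef(y+\sqrt{1-t}\,x)$. Define
$$M_t=u(t,B_t),\qquad v_t=\nabla u(t,B_t),\qquad H_t=\nabla^2u(t,B_t),\qquad V_t=\int_0^tv_s\,ds .$$
The first three processes are martingales, with $dM=v\cdot dB$ and $dv=H\,dB$. The processes $v$ and $H$ are bounded, $H_t\succeq0$ by convexity, and $M_1=f(B_1)$. Regularity makes all stochastic integrals below true martingales.

Since $V$ has finite variation, Itô's formula gives
$$\kappa_3=3\int_0^1\mathbb E\big[M_t|v_t|^2\big]dt,\qquad \mathbb E[V_1^{\mathsf T}H_1V_1]=2\int_0^1\mathbb E[v_t^{\mathsf T}H_tV_t]\,dt .$$
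The process $M_tv_t$ has drift $H_tv_t$. Therefore
$$\mathbb E[M_1v_1\cdot V_1]=\int_0^1\mathbb E\big[M_t|v_t|^2+v_t^{\mathsf T}H_tV_t\big]dt=\frac{\kappa_3}3+\frac12\mathbb E[V_1^{\mathsf T}H_1V_1].$$

On the other hand, the Clark–Ocone formula for $f(B_1)^2$ reads
$$M_1^2=\mathbb EM_1^2+\int_0^1\mathbb E[2M_1v_1\mid\mathcal F_t]\cdot dB_t .$$
Multiplying by $M_1=\int_0^1v_t\cdot dB_t$ and using the Itô isometry gives $\kappa_3=2\,\mathbb E[M_1v_1\cdot V_1]$. Comparing the two expressions, we obtain
$$\mathbb E[V_1^{\mathsf T}H_1V_1]=\kappa_3/3 .\tag{4}$$
In particular $\kappa_3\ge0$. Gaussian integration by parts gives $\tau=\mathbb E\operatorname{tr}H_1\ge0$.

### A.3 Testing against the Brownian Bridge

Let $G(t)=\mathbb E|v_t|^2$. The Itô isometry and $\mathbb EM_t^2=\sum_jw_jt^j$ give
$$G(t)=\sum_{j\ge1}jw_jt^{j-1},\qquad G'(t)=\mathbb E\operatorname{tr}(H_t^2).$$
Put $a(t)=\int_0^1G-G(t)$ and $A(t)=\int_0^ta$, so that $A(0)=A(1)=0$. Termwise integration shows that
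$$J:=\int_0^1a^2=\sum_{j,l\ge1}\Big(\frac{jl}{j+l-1}-1\Big)w_jw_l=\sum_{j,l\ge2}\frac{(j-1)(l-1)}{j+l-1}w_jw_l .$$

The Gaussian vector $U=\int_0^1a(t)\,dB_t$ has covariance $JI$, and $\operatorname{Cov}(U,B_t)=A(t)I$. It is therefore independent of $B_1$, and
$$\mathbb E[U^{\mathsf T}H_1U]=J\tau .\tag{5}$$

The matrix $H_1$ is a function of $B_1$, and $v_t$ is a function of $B_t$ with Jacobian $H_t$. Gaussian integration by parts for $(U,B_t,B_1)$, followed by the martingale property of $H$, gives
$$\mathbb E[U^{\mathsf T}H_1v_t]=A(t)\,\mathbb E\operatorname{tr}(H_1H_t)=A(t)G'(t).$$
Integrating over $t$,
$$\mathbb E[U^{\mathsf T}H_1V_1]=\int_0^1AG'=-\int_0^1aG=J .\tag{6}$$

The bilinear form $(X,Y)\mapsto\mathbb E[X^{\mathsf T}H_1Y]$ is positive semi-definite. By Cauchy–Schwarz and (4)–(6), $J^2\le J\tau\kappa_3/3$. Hence $\kappa_3\tau\ge3J$, which is (1).

The fraction in (1) increases in both $j$ and $l$. For $j,l>k$ it is at least $k^2/(2k+1)\ge k/3$. This gives (2).

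### A.4 The Euclidean Norm

Let $\mu_d=\mathbb E|x|=\sqrt2\,\Gamma(\frac{d+1}2)/\Gamma(\frac d2)$ and $\sigma_d^2=d-\mu_d^2$. Stirling's series gives $\sigma_d^2=\frac12-\frac1{8d}+O(d^{-2})$. Since $\mathbb E|x|^3=(d+1)\mu_d$,
$$\tau(|x|)=\mu_d\sim\sqrt d,\qquad \kappa_3(|x|)=\mu_d(1-2\sigma_d^2)\sim\frac1{4\sqrt d}.$$
For $k=1$, both sides of (2) thus tend to $1/4$. The skewness is asymptotic to $1/\sqrt{2d}$. ∎

## B Deriving the Limits for Layers

### B.1 Proof of Theorem 2

Let $\ell_i=\mathbb E[x\,s_i]\in\mathbb R^d$, and let $\bar\ell$ and $\bar\tau$ be the averages of $\ell_i$ and $\tau(s_i)$. Take square roots in (2), average over $i$ and apply Cauchy–Schwarz. This gives
$$k\nu_k^2\le\gamma\bar\tau .\tag{7}$$
The functions $x_1,\dots,x_d$ and $(|x|^2-d)/\sqrt{2d}$ are orthonormal. Bessel's inequality for $N^{-1}\sum_is_i$, whose squared norm is $\rho$, gives
$$|\bar\ell|^2+\frac{\bar\tau^2}{2d}\le\rho .\tag{8}$$
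Together these imply (3). ∎

### B.2 Proof of Theorem 3(a)

Let $\eta=\|R-R_*\|_1/N\to0$. Then $|\rho-\rho_*|\le1/N+\eta$.

The Gram matrix $L=(\ell_i\cdot\ell_j)$ has rank at most $d$ and satisfies $0\preceq L\preceq R$. Let $\Pi$ be the projection onto $\mathbf 1^\perp$, and let $P$ be the projection onto the range of $\Pi L\Pi$. Since $P\mathbf 1=0$ and $P$ has rank at most $d$,
$$\sum_i|\ell_i-\bar\ell|^2=\operatorname{tr}(PL)\le\operatorname{tr}(PR)\le\operatorname{tr}(PR_*)+\eta N\le d+\eta N .$$

Put $r=\bar\tau^2/(2d)$. By (8), $r\le\rho_*+o(1)$ and
$$\nu_1=1-|\bar\ell|^2-\frac1N\sum_i|\ell_i-\bar\ell|^2\ \ge\ 1-\rho_*+r-o(1).$$
For large $d$ we have $\nu_1>0$, so (7) gives $r>0$ and
$$2d\gamma^2\ge\frac{\nu_1^4}r\ge(1-o(1))\frac{(1-\rho_*+r)^4}r .$$
The last fraction decreases up to $r=(1-\rho_*)/3$ and increases afterwards. Its minimum over $0<r\le\rho_*+o(1)$ tends to $\nu_*^4/r_*=\Psi(\rho_*)$. ∎

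### B.3 Proof of Theorem 4(a)

The matrix $R$ has the same non-zero eigenvalues as the operator $\sum_is_i\otimes s_i$ on $L^2$. By the variational principle for sums of eigenvalues, $D$ is the least dimension of a subspace $S\subset L^2$ whose orthogonal projection satisfies
$$\frac1N\sum_i\|P_Ss_i\|^2\ge\frac12 .\tag{9}$$
For $k=\lceil6\lambda\rceil$, Theorem 2 gives $\nu_k^2\le\sqrt2\lambda/k<1/4$. The centred polynomials of degree at most $k$ therefore satisfy (9). Their dimension is $\binom{d+k}k-1<(d+1)^k$. ∎

### B.4 Proof of Theorem 5

We first record Hu's inequality with a consequence of equality. For convex $f,g\in L^3$, let
$$P(t)=\sum_{j\ge2}\langle f_j,g_j\rangle t^j,\qquad \mathcal H(f)=\mathbb E\big[f(x)(xx^{\mathsf T}-I)\big].$$
For regular functions, in the notation of Appendix A, $P''(t)=\mathbb E\operatorname{tr}(H_t^fH_t^g)\ge0$ and $\mathcal H(f)=\mathbb E\nabla^2f\succeq0$. By approximation, $P$ is convex on $[0,1]$ and $\mathcal H(f)\succeq0$ in general.

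Since $P(0)=P'(0)=0$, we have $P(1)\ge0$. If $P(1)=0$, then $P$ vanishes identically, so
$$\operatorname{tr}\big(\mathcal H(f)\mathcal H(g)\big)=2\langle f_2,g_2\rangle=0 .$$
In that case the two positive semi-definite matrices have orthogonal ranges.

Now suppose $R=I$. Write $I=L+F$, where $L$ is as in Appendix B.2 and $F$ is the Gram matrix of the non-linear parts. Then $0\preceq F\preceq I$, and $F$ has non-negative entries. Since $L$ has rank at most $d$, the eigenvalue $1$ of $F$ has multiplicity at least $N-d$.

Split $F$ into irreducible diagonal blocks. If $1$ is an eigenvalue of a block, it is the largest one, and it is simple by the Perron–Frobenius theorem. So at least $N-d$ blocks are non-zero.

From each non-zero block choose an index $i$ with $F_{ii}>0$. Theorem 1 gives $\operatorname{tr}\mathcal H(s_i)=\tau(s_i)>0$. The chosen matrices $\mathcal H(s_i)$ thus have non-zero, mutually orthogonal ranges in $\mathbb R^d$. Hence $N-d\le d$. Existence was shown in Section 5.3. ∎

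## C Verifying the Constructions

### C.1 Proof of Theorem 3(b)

Use the features of Section 5.1 and put $p=d-1$.

**Skewness.** By independence of $x_d$ and $y$, and by Appendix A.4, each feature has skewness $(1+o(1))\nu_*^{3/2}/\sqrt{2m}$. Hence $2d\gamma^2\to\nu_*^4/r_*=\Psi(\rho_*)$.

**Correlation.** Write $g=\bar g+h$ with $\bar g=\mathbb E[g\mid|y|]$. Given $|y|$, the norm of the first $m$ coordinates has mean $|y|\mu_m/\mu_p$. Therefore
$$\|\bar g\|^2=\frac{\mu_m^2\sigma_p^2}{\mu_p^2\sigma_m^2}\to\frac{r_*}{\nu_*}.$$
For $i\ne j$,
$$R_{ij}=\rho'+\nu_*\langle h\circ Q_i,h\circ Q_j\rangle,\qquad \rho'=1-\nu_*+\nu_*\|\bar g\|^2\to\rho_* .$$

The positive operator $T=\mathbb E_Q[(h\circ Q)\otimes(h\circ Q)]$ has trace at most one and commutes with $O(p)$. Each eigenspace with non-zero eigenvalue is an invariant space of even functions whose spherical means vanish. It therefore contains a copy of the spherical harmonics of some degree at least two, and has dimension at least $(p-1)(p+2)/2$. Hence $\|T\|_{\rm op}=O(d^{-2})$ and
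$$\mathbb E\langle h\circ Q_i,h\circ Q_j\rangle^2=\langle h,Th\rangle=O(d^{-2}).$$

Let $R'=(1-\rho')I+\rho'\mathbf 1\mathbf 1^{\mathsf T}$. Some choice of the $Q_i$ gives $\|R-R'\|_F=O(N/d)$. For this choice,
$$\|R-R_*\|_1\le\sqrt N\,\|R-R'\|_F+2N|\rho'-\rho_*|=o(N),$$
because $N=o(d^2)$.

**Realisation as a network.** For $z\in\mathbb R^m$ we have $|z|=\sqrt{\pi/2}\,\mathbb E|\xi\cdot z|$ with $\xi\sim\mathcal N(0,I_m)$. Replace this expectation by an average over $n=d^3$ independent draws. The error has fourth moment $O(|z|^4/n^2)$. Some draw therefore has $L^4$ error $O(\sqrt{m/n})=O(1/d)$.

Each $|\xi\cdot z|$ is a sum of two ReLU units. Also replace $x_d$ by $\operatorname{ReLU}(x_d+d)-d$, and standardise again. The result is a two-layer ICNN with $2Nd^3+1$ hidden units.

The original features are bounded in $L^3$ by Gaussian concentration, and each has moved by $O(1/d)$ in $L^3$. The skewness thus changes by $O(1/d)=o(d^{-1/2})$. The matrix $R$ changes by $O(N/d)$ in trace norm, since
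$$\|XX^*-YY^*\|_1\le\|X-Y\|_{\rm HS}\big(\|X\|_{\rm HS}+\|Y\|_{\rm HS}\big).$$
Both limits are preserved. ∎

### C.2 A Block of Rarely Active Units

Below, $C$ denotes an absolute constant that may change between occurrences.

**Lemma 6.** *There are absolute constants $C_0\ge2$ and $k_0\ge1$ with the following property. Let $k\ge k_0$ and $p\ge36k^2$ be integers, and put*
$$t=\sqrt{6k},\qquad n=\lceil te^{t^2/2}\rceil,\qquad \psi(z)=t\operatorname{ReLU}(z-t)+t\operatorname{ReLU}(-z-t).$$
*There are unit vectors $\theta_1,\dots,\theta_n\in\mathbb R^p$ such that $g(y)=\sum_l\psi(\theta_l\cdot y)$, with $y\sim\mathcal N(0,I_p)$, satisfies:*

1. $\operatorname{Var}g\ge n\operatorname{Var}\psi(Z)\ge1/C_0$;
2. $\operatorname{Var}\mathbb E[g\mid|y|]\le C_0(k^2/p)\operatorname{Var}g$;
3. $\sum_{1\le j\le k}w_j(g)\le(1/32+C_0k^2/p)\operatorname{Var}g$;
4. *the skewness of $g$ is at most $C_0$.*

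*Proof.* Draw the $\theta_l$ independently and uniformly from the sphere. Put $q=e^{-t^2/2}/t$, so that $1\le nq\le2$. Note that $p\ge t^4$.

**Variance.** For $j=1,2$, a change of variables gives
$$\mathbb E\psi(Z)^j=\sqrt{2/\pi}\;q\int_0^\infty u^je^{-u-u^2/(2t^2)}\,du\asymp q .$$
Hence $\operatorname{Var}\psi(Z)\ge q/C$ for large $k$.

Let $K(r)=\sum_{j\ge1}w_j(\psi)r^j$. This is the covariance of $\psi(Z)$ and $\psi(Z')$ when $Z,Z'$ have correlation $r$. Since $\psi$ is even, only even powers occur and $K\ge0$. Thus $\operatorname{Var}g\ge nK(1)$ for every draw, which proves item 1.

**Radial part.** We have $\psi''=t(\delta_t+\delta_{-t})$. Gaussian integration by parts gives, for $|r|<1$,
$$K''(r)=\frac{t^2}{\pi\sqrt{1-r^2}}\Big(e^{-t^2/(1+r)}+e^{-t^2/(1-r)}\Big).$$
Integrate twice from $K(0)=K'(0)=0$ and use $\arcsin|r|\le\pi|r|/2$. This yields
$$K(r)\le t^2r^2e^{-t^2/(1+|r|)}\le t^4q^2r^2e^{t^2|r|}.\tag{10}$$

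The even moments of $r=\theta_1\cdot\theta_2$ are at most those of $Z/\sqrt p$. Since $t^2\le\sqrt p$,
$$\mathbb E\big[r^2e^{t^2|r|}\big]\le2\,\mathbb E\big[r^2\cosh(t^2r)\big]\le\frac2p\,\mathbb E[Z^2\cosh Z].$$
Hence $\Lambda:=n^2\,\mathbb EK(\theta_1\cdot\theta_2)\le Ck^2/p$. For every draw, $\mathbb E[g\mid|y|]=n\,\mathbb E_\theta\psi(\theta\cdot y)$, and this function has variance $\Lambda$. With item 1, this proves item 2.

**Low degrees.** We have $w_j(g)=w_j(\psi)\sum_{l,l'}(\theta_l\cdot\theta_{l'})^j$. Separating the diagonal terms and using (10) at $r=1/2$,
$$\mathbb E\sum_{1\le j\le k}w_j(g)\le n2^kK(1/2)+\Lambda\le t^3(2/e)^k+Ck^2/p .\tag{11}$$
The first term tends to zero as $k\to\infty$.

**Third moment.** For $j\le3$, let $e_j(y)=\mathbb E_\theta\psi(\theta\cdot y)^j$. Put $\sigma^2=\max(1,|y|^2/(p-1))$.

Write a standard Gaussian vector as $\xi=|\xi|\theta$. The function $\psi^j$ is convex, so Jensen's inequality over $|\xi|$ gives $e_j(y)\le\mathbb E_\xi\,\psi(\xi\cdot y/\mathbb E|\xi|)^j$. Since $(\mathbb E|\xi|)^2\ge p-1$,
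$$e_j(y)\le\mathbb E_Z\,\psi(\sigma Z)^j\le\frac{C\sigma^{2j+1}}t\,e^{-t^2/(2\sigma^2)}\le Cq\,e^{t^2(\sigma^2-1)}.$$
The last step uses $\sigma^{-2}\ge2-\sigma^2$, $\sigma^7\le e^{7(\sigma^2-1)/2}$ and $t^2\ge7$.

Given $y$, the terms of $g$ are independent. The moment generating function of $|y|^2$ then gives
$$\mathbb E_{\theta,y}\,g^3\le\mathbb E_y\big[ne_3+3n^2e_1e_2+n^3e_1^3\big]\le C\Big(1+e^{-3t^2}\Big(1-\frac{6t^2}{p-1}\Big)^{-p/2}\Big)\le C .\tag{12}$$
The final bound uses $p\ge t^4$ and $-\log(1-u)\le u+u^2$ for $0\le u\le1/2$.

By Markov's inequality, some draw satisfies both (11) and (12) without the average over $\theta$, at the cost of a factor three. Since $g\ge0$, we have $\kappa_3(g)\le\mathbb Eg^3$. Items 3 and 4 now follow from item 1, for sufficiently large $C_0$ and $k_0$. ∎

### C.3 Proof of Theorem 4(b)

We may enlarge $k_0$ freely. Put
$$m=\lceil C_0^2/\gamma_0^2\rceil,\qquad k=\big\lfloor\lambda/\sqrt{128C_0^3}\big\rfloor .$$

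**The case $k<k_0$.** Here $\lambda$ is bounded by an absolute constant. Standardise the $2d$ features $\operatorname{ReLU}(b\pm x_i)$. As $b\to\infty$ they converge in $L^3$ to $\pm x_i$. Thus $\gamma$ and $\rho$ tend to zero, and the largest eigenvalue of $R$ tends to $2$. For large $b$, both constraints hold and $D\ge d/2\ge\sqrt d$. This suffices if $c$ is small enough.

**The case $k\ge k_0$.** Our choices give $k^2m/d\le\rho_0/(64C_0)$. Consequently $m$, $k^2$ and $1/\rho_0$ are all at most $d$. The block size $p=\lfloor d/m\rfloor\ge d/(2m)$ satisfies $C_0k^2/p\le\rho_0/32$, so Lemma 6 applies.

Let $f$ be the standardised sum of $m$ copies of $g$ on disjoint blocks of coordinates. Independence of the blocks gives three facts:

- The skewness of $f$ is at most $C_0/\sqrt m\le\gamma_0$.
- The part of $f$ of degree at most $k$ has squared norm at most $1/16$.
- We have $\operatorname{Var}\mathbb E[f\mid|x|]\le\rho_0/32$. Indeed, this bound holds when conditioning on all block norms and unused coordinates, which determine $|x|$.

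Let $h$ be the part of $f$ of degree above $k$, and let $Q$ be uniform in $O(d)$. Then $\langle h,h\circ Q\rangle$ is a sum of $(nm)^2$ terms. Each has absolute value at most
$$\frac{K(1)|r|^k}{m\operatorname{Var}g}\le\frac{|r|^k}{nm},$$
where $r$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^d$. We have $\mathbb Er^{2k}\le(2k-1)!!/d^k\le(k/d)^k$ and $n\le e^{4k}$. Minkowski's inequality gives
$$\mathbb E\langle h,h\circ Q\rangle^2\le(nm)^2(k/d)^k\le e^{8k}d^{\,2-k/2}\le d^{-k/4}.$$
The last step holds for large $k_0$, because $d\ge k^2$.

Take $N=\lceil d^{k/4}\rceil$ and $s_i=f\circ Q_i$ with independent uniform $Q_i$. This is a two-layer ICNN with $\gamma\le\gamma_0$. Put $T=N^{-1}\sum_i(h\circ Q_i)\otimes(h\circ Q_i)$. Then
$$\mathbb E\rho\le\frac1N+\frac{\rho_0}{32}\le\frac{\rho_0}3,\qquad \mathbb E\|T\|_{\rm HS}^2\le\frac1N+d^{-k/4}\le2d^{-k/4}.$$
By Markov's inequality, some choice of the $Q_i$ has both $\rho\le\rho_0$ and $\|T\|_{\rm HS}^2\le6d^{-k/4}$.

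For this layer, let $S$ be a subspace of dimension $D$ that satisfies (9). The triangle inequality and $\operatorname{tr}(P_ST)\le\sqrt D\,\|T\|_{\rm HS}$ give
$$\frac1{\sqrt2}\le\frac14+\sqrt{\operatorname{tr}(P_ST)}\le\frac14+\big(6Dd^{-k/4}\big)^{1/4}.$$
Hence $D\ge d^{k/4}/200\ge d^{k/8}$. Since $k$ is at least an absolute constant times $1+\lambda$, the theorem follows. ∎
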